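# Bilateral finite-time stabilization of 2 × 2 linear hyperbolic systems by static feedback from part of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping control laws for 2 × 2 linear hyperbolic systems integrate the state over the whole domain. This paper asks how far the measured interval can be shortened when there is an actuator at each end and no observer. The boundaries are non-reflecting, and the feedback is linear, static and time-invariant, with point values allowed. Let $T_1,T_2$ be the two transport times. Suppose that the measured interval contains an endpoint of the domain and that the round-trip time of the unmeasured part is at most $\min\{T_1,T_2\}$. Then, for all continuous couplings, some feedback brings the state to zero by time $T_1+T_2$. This condition is also necessary for constant coefficients with both couplings nonzero and, whatever the speeds, for a residual set of continuous couplings. For these plants, no proper subinterval suffices with one actuator. For mirror-symmetric speeds, half of the domain always suffices with two.

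## 1 Introduction

Boundary controllers for hyperbolic systems differ in the information they use. Proportional controllers read only boundary values, and they cannot stabilize every system with in-domain coupling [2, Section 5.6], [3]. Backstepping controllers handle arbitrary coupling, but read the state on the whole domain. An observer can replace this measurement [4], at the price of solving a second PDE in real time.

For unilateral control of 2 × 2 systems, Coron, Vazquez, Krstic and Bastin [5] constructed a full-state feedback with settling time $T_1+T_2$. Hu and Olive [6] then found the minimal time. The survey [7] describes the subsequent work on minimal control times.

For bilateral control, Vazquez and Krstic [8] treated equal constant speeds, and Auriol and Di Meglio [9] obtained minimum-time laws. Sun, Li and Xu [1] consider variable speeds $\lambda,\mu$ on $[-1,1]$, in three regimes determined by the sign of $\lambda(w)-\mu(-w)$. They name effort, speed and fault tolerance as benefits of the second actuator. Both of their control laws, however, still integrate over all of $[-1,1]$. We ask whether **the second actuator can replace part of the measurement, and how large a part.**

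Consider static linear feedback supported in a closed interval $J$, with point values allowed. The answer is the condition

$$
J\text{ contains }-1\text{ or }1,\qquad \int_{[-1,1]\setminus J}\Big(\frac1\lambda+\frac1\mu\Big)dw\le\min\{T_1,T_2\}. \tag{C}
$$

It is sufficient for finite-time stabilization for all positive $C^1$ speeds and all continuous couplings, including the case of equality (Theorem 2). It is necessary for constant coefficients with both couplings nonzero (Theorem 3), and for generic couplings with any speeds (Theorem 4). For the same plants, one actuator cannot work with any proper subinterval. To our knowledge, neither the sufficiency nor the necessity was known.

The finite-dimensional counterpart is pole placement by static output feedback. It is generically possible when the number of inputs times the number of outputs exceeds the state dimension [10], and real solutions can fail to exist at equality [11]. For equal constant speeds, the inequality in (C) is this same count: twice the measured fraction is at least one. For unequal constant speeds it is stricter.

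In our design, the first actuator applies the law of [5], truncated to $J$, plus two point terms. The truncation changes the characteristic function only on a certain interval of delays. The point terms enable the second actuator to assign that function on another interval, and (C) says that the second interval contains the first. Three tools are borrowed: the description of hyperbolic systems by convolution equations [12, 13], feedback of interior point values [14], and the compactness–uniqueness argument [15]. No theorem of [1] is used.

Section 2 states the problem. Section 3 constructs the control laws and proves necessity. Section 4 gives examples, and Section 5 concludes.

## 2 System Description and Control Objective

As in [1], consider, for $w\in[-1,1]$ and $t\ge0$,

$$
u_t+\lambda(w)u_w=b(w)v,\qquad v_t-\mu(w)v_w=c(w)u, \tag{1}
$$

$$
u(-1,t)=U_1(t),\qquad v(1,t)=U_2(t). \tag{2}
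$$

Here $\lambda,\mu\in C^1([-1,1])$ are positive, $b,c\in C([-1,1])$ are real, and the state $Y=(u,v)^\top$ starts in $L^2(-1,1)^2$. No relation between $\lambda$ and $\mu$ is assumed. Define

$$
\tau_1(w)=\int_{-1}^w\frac{dz}{\lambda(z)},\qquad \tau_2(w)=\int_w^1\frac{dz}{\mu(z)},\qquad \rho=\frac1\lambda+\frac1\mu,
$$

and put $T_1=\tau_1(1)$, $T_2=\tau_2(-1)$, $T=T_1+T_2$.

A *gain* is a row $K=(k,l)$ of two finite Borel measures on $[-1,1]$, real unless stated otherwise. It acts by $KY=\int u\,dk+\int v\,dl$. The gains $\mathsf u_x$ and $\mathsf v_x$ evaluate $u$ and $v$ at $x$. A *feedback supported in $J$* is a law

$$
U_1(t)=K_1Y(\cdot,t),\qquad U_2(t)=K_2Y(\cdot,t), \tag{3}
$$

where the gains $K_i=(k_i,l_i)$ are supported in $J$ and $k_i(\{-1\})=l_i(\{1\})=0$. The last condition keeps the inputs themselves out of the right-hand sides.

**Remark 1.** The closed loop is well posed. For $L^2$ inputs on $(0,\Theta)$, system (1)–(2) has a unique solution along characteristics in $C([0,\Theta];L^2)\cap C([-1,1];L^2(0,\Theta))$; see [7, Section 1]. Thus $K_iY\in L^2(0,\Theta)$. Use the norm with weight $e^{-2\sigma t}$, with $\sigma$ large. For zero initial data, integration along characteristics gives

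$$
\|u(w,\cdot)\|\le\big(e^{-\sigma\tau_1(w)}+C/\sigma\big)\|U\|,\qquad \|v(w,\cdot)\|\le\big(e^{-\sigma\tau_2(w)}+C/\sigma\big)\|U\|.
$$

By dominated convergence, the affine map $U\mapsto(K_1Y,K_2Y)$ is therefore a contraction for large $\sigma$.

A feedback is *finite-time stabilizing* if every closed-loop solution vanishes from some time on. The objective is to find the closed intervals $J\subset[-1,1]$ that support such a feedback. The reflection $w\mapsto-w$, $u\leftrightarrow v$ preserves the form of (1)–(3) and exchanges the two ends.

## 3 Controller Design

### 3.1 The characteristic function

For $s\in\mathbb C$, the function $e^{st}Z(w)$ solves (1) exactly when

$$
Z'=\begin{pmatrix}-s/\lambda&b/\lambda\\-c/\mu&s/\mu\end{pmatrix}Z. \tag{4}
$$

Let $\Phi(y,x;s)$ be the transition matrix of (4). By Liouville's formula, there are solutions $Z^1,Z^2$ with $\det(Z^1,Z^2)=e^{-s(\tau_1+\tau_2)}$. We call them a *normalized pair*. For gains $K,L$, the number

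$$
(KZ^1)(LZ^2)-(KZ^2)(LZ^1) \tag{5}
$$

does not depend on the choice of normalized pair.

Write $\widehat m(s)=\int e^{-st}dm(t)$. For $K=(k,l)$, let $f_K$ be the image of $k$ under $\tau_1$, and let $g_K$ be the image of $l$ under $\tau_2$.

**Lemma 1.** *For real or complex gains, (5) is the Laplace transform of a measure $[K,L]$ on $[0,T]$, of the form*

$$
[K,L]=f_K*g_L-g_K*f_L+\Big(\iint dK(x)\,N(x,y,t)\,dL(y)^\top\Big)dt. \tag{6}
$$

*Here $N$ is a bounded real Borel matrix function that depends only on the plant. The support of $[K,L]$ lies in the convex hull of the numbers $\tau_1(x)+\tau_2(y)$ and $\tau_1(y)+\tau_2(x)$, where $x\in\operatorname{supp}K$ and $y\in\operatorname{supp}L$.*

*Proof.* Let $x\le y$, and expand $\Phi(y,x;s)$ by successive approximations in the off-diagonal part of (4). The term of order zero is

$$
\operatorname{diag}\big(e^{-s(\tau_1(y)-\tau_1(x))},\,e^{-s(\tau_2(y)-\tau_2(x))}\big).
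$$

Each nonzero entry of the term of order $n\ge1$ has the form

$$
\int_{x<z_1<\dots<z_n<y}a_n(z)\,e^{-s\vartheta(z)}dz,\qquad |a_n|\le M^n, \tag{7}
$$

where $M$ bounds $|b|/\lambda$ and $|c|/\mu$. The phase $\vartheta$ is the sum of the increments of $\tau_1$ and $\tau_2$, taken alternately over the $n+1$ subintervals. Hence

$$
\tau_2(y)-\tau_2(x)\le\vartheta\le\tau_1(y)-\tau_1(x),\qquad |\partial\vartheta/\partial z_n|=\rho(z_n).
$$

Replace the variable $z_n$ by $\vartheta$. Then (7) becomes the Laplace transform of a function supported in this range and bounded by $M^n2^{n-1}/((n-1)!\min\rho)$. These bounds are summable.

For the pairs $(\mathsf u_x,\mathsf v_y)$, $(\mathsf u_x,\mathsf u_y)$, $(\mathsf v_x,\mathsf v_y)$, $(\mathsf v_x,\mathsf u_y)$, expression (5) equals $e^{-s(\tau_1(x)+\tau_2(x))}$ times $\Phi_{22}$, $\Phi_{12}$, $-\Phi_{21}$, $-\Phi_{11}$, respectively. This proves the lemma for point gains with $x\le y$. Antisymmetry gives the case $x>y$, and integration in $x,y$ gives the general case. ∎

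We also need a time-domain form of this calculus. A *global solution* is a solution of (1) along characteristics in $C([-1,1];L^2_{\rm loc}(\mathbb R))^2$, with no boundary condition imposed. Every solution for $t\ge0$ extends to a global one: solve backward in time with $u(1,t)=v(-1,t)=0$.

Integrating along characteristics from $w=-1$ gives a Volterra equation in $w$. Its iteration is the series above, with time shifts in place of exponentials. Consequently, global solutions are parametrized by their traces $Y(-1,\cdot)\in L^2_{\rm loc}(\mathbb R)^2$, and

$$
KY=m_K*Y(-1,\cdot),\qquad \widehat{[K,L]}=e^{-sT_2}\det(\widehat m_K,\widehat m_L). \tag{8}
$$

Here $m_K$ is the row of compactly supported measures with $\widehat m_K(s)=K\Phi(\cdot,-1;s)$. Cramer's rule now gives, for all gains $P_1,P_2,X$ and every global solution,

$$
[P_1,P_2]*XY=[X,P_2]*P_1Y+[P_1,X]*P_2Y. \tag{9}
$$

**Lemma 2.** *The feedback (3) is finite-time stabilizing if and only if*

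$$
[\mathsf u_{-1}-K_1,\ \mathsf v_1-K_2]=\delta_0. \tag{10}
$$

*In that case every closed-loop solution vanishes for $t\ge T$.*

*Proof.* Put $P_1=\mathsf u_{-1}-K_1$, $P_2=\mathsf v_1-K_2$ and $D=[P_1,P_2]$.

Suppose that $D=\delta_0$, and extend a closed-loop solution to a global one. Then $P_1Y=P_2Y=0$ for $t>0$. All brackets are supported in $[0,T]$, so (9) gives $XY=0$ on $(T,\infty)$ for every point gain $X$.

Conversely, suppose that the feedback is finite-time stabilizing. If $\widehat D(s)=0$, then (4) has a solution $Z\ne0$ with $P_1Z=P_2Z=0$. The real and imaginary parts of $e^{st}Z$ are closed-loop solutions, and they cannot both vanish in finite time. Thus $\widehat D$ is an entire function of exponential type without zeros, and Hadamard's theorem gives $\widehat D(s)=e^{\alpha_0+\alpha_1s}$. By (6) and the condition following (3), $D(\{0\})=1$. Hence $\widehat D(s)\to1$ as $s\to+\infty$, and $\widehat D\equiv1$. ∎

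For $-1\le r<1$, define

$$
A=\tau_1(r),\qquad B=\tau_2(r),\qquad I_r=[B,\,A+T_2],\qquad G_r=[A,\,B+T_1].
$$

Lemma 1 gives

$$
\begin{aligned}
\operatorname{supp}[K,L]&\subset I_r&&\text{if }K,L\text{ are supported in }[-1,r],\\
\operatorname{supp}[K,\mathsf v_1]&\subset G_r&&\text{if }K\text{ is supported in }[r,1].
\end{aligned} \tag{11}
$$

Since $\int_r^1\rho=T_1+B-A$, we have

$$
J=[-1,r]\text{ satisfies (C)}\iff G_r\subset I_r. \tag{12}
$$

### 3.2 Case 1: condition (C) holds

We use the following published result, after reflection: *there is a gain $K^*$ with bounded densities $(k^*,l^*)$ on $[-1,1]$ such that $U_1=K^*Y$, $U_2=0$ is finite-time stabilizing* [5, Theorem 3.2 and Section 3.5]. By Lemma 2,

$$
[\mathsf u_{-1}-K^*,\mathsf v_1]=\delta_0. \tag{13}
$$

This settles $J=[-1,1]$. By reflection, it remains to treat $J=[-1,r]$ with $r<1$. By (12), $A\ge B>0$, so $r>-1$.

Let $Q$ be the restriction of $K^*$ to $J$. For real $p,q$, set

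$$
K_1=Q+p\,\mathsf u_r+q\,\mathsf v_r,\qquad P=\mathsf u_{-1}-K_1.
$$

**Lemma 3.** *There are nonzero real numbers $p,q$, with $|p|$, $|q|$ and $|p/q|$ arbitrarily small, such that $\widehat m_P(s)\ne0$ for all $s\in\mathbb C$.*

*Proof.* Define entire functions by $(F_1,F_2)(s)=(\mathsf u_{-1}-Q)\Phi(\cdot,r;s)$. Then $\widehat m_P(s)=0$ exactly when $(F_1,F_2)(s)=(p,q)$. Choose a small $p>0$ with $F_1\not\equiv p$. The equation $F_1(s)=p$ has at most countably many solutions, so at most countably many values of $q$ are excluded. Choose any other $q\in(\sqrt p,2\sqrt p)$. ∎

Fix such $p,q$. The following theorem shows that the equation for the kernels of the second controller is well posed.

**Theorem 1.** *For every $h\in L^2(I_r)$, there is a unique gain $K$ with densities in $L^2(-1,r)$ such that*

$$
[P,K]=h(t)\,dt. \tag{14}
$$

*If $h$ is bounded, so are the densities of $K$.*

*Proof.* The map $K\mapsto(f,g)=(f_K,g_K)$ is an isomorphism onto $L^2(0,A)\times L^2(B,T_2)$, and likewise in $L^\infty$. Extend $f,g,h$ by zero. By (6) and (11), equation (14) reads

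$$
g(t)-p\,g(t-A)+q\,f(t-B)+(RK)(t)=h(t),\qquad t\in I_r, \tag{15}
$$

where $R$ is an integral operator with bounded kernel.

*Step 1: the Fredholm property.* First omit $R$. On $(A+B,A+T_2)$ the term with $f$ is absent, and on $(B,A+B)$ the term $g(t-A)$ is absent. The unique solution is therefore

$$
g(t)=-\sum_{j\ge1}p^{-j}h(t+jA)\quad(B<t<T_2),\qquad f(t)=\frac{h(t+B)-g(t+B)}{q}\quad(0<t<A).
$$

The sum is finite, so this inverse is bounded in both $L^2$ and $L^\infty$. Since $R$ is compact on $L^2$, the operator in (15) is Fredholm of index zero. Since $R$ maps $L^2$ into $L^\infty$, a bounded $h$ can only have bounded solutions. It remains to prove injectivity.

*Step 2: injectivity.* Suppose that $[P,K]=0$. By (8) and Lemma 3, $\widehat m_K=a\,\widehat m_P$ for an entire function $a$. Hence

$$
\widehat{[K,X]}=a\,\widehat{[P,X]}\qquad\text{for every gain }X. \tag{16}
$$

Take $X=\mathsf v_r$, $\mathsf v_{-1}$ and $\mathsf u_r$. In each case $[K,X]$ has a density in $L^2(I_r)$. Up to bounded densities on $I_r$, formula (6) gives

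$$
[P,\mathsf v_r]=\delta_B-p\,\delta_{A+B},\qquad [P,\mathsf v_{-1}]=\delta_{T_2}-p\,\delta_{A+T_2},\qquad [P,\mathsf u_r]=q\,\delta_{A+B}.
$$

The first measure has an atom at the left end of $I_r$. So (16) gives $a(s)\to0$ as $\operatorname{Re}s\to+\infty$, uniformly in $\operatorname{Im}s$. The second has an atom at the right end of $I_r$, which gives the same conclusion as $\operatorname{Re}s\to-\infty$. The third has exactly one atom. By the Riemann–Lebesgue lemma, it gives $a(s)\to0$ as $|\operatorname{Im}s|\to\infty$, uniformly on each vertical strip.

Liouville's theorem yields $a=0$, so $m_K=0$. By (8), $KY=0$ almost everywhere in time for every solution of (1)–(2). Since $K$ has $L^2$ densities, $t\mapsto KY(\cdot,t)$ is continuous. Thus $K$ annihilates every initial state, and $K=0$. ∎

We can now give the control laws. Let $r'\in[-1,r)$ be defined by $\tau_1(r')=A-B$.

**Theorem 2.** *Let $\lambda,\mu$ be positive and $C^1$, and let $b,c$ be continuous. Every closed interval $J$ satisfying (C) supports a feedback under which all solutions vanish for $t\ge T_1+T_2$. For $J=[-1,r]$ with $r<1$, one can take*

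$$
U_1(t)=p\,u(r,t)+q\,v(r,t)+\int_{-1}^r\big(k^*(z)u(z,t)+l^*(z)v(z,t)\big)dz, \tag{17}
$$

$$
U_2(t)=-\frac pq\,u(r',t)+\int_{-1}^r\big(k(z)u(z,t)+l(z)v(z,t)\big)dz, \tag{18}
$$

*with bounded real kernels and arbitrarily small point weights. If $r'=-1$, then $u(r',t)$ stands for the right-hand side of (17).*

*Proof.* By (13),

$$
[P,\mathsf v_1]-\delta_0=[K^*-K_1,\mathsf v_1].
$$

The gain $K^*-K_1$ is supported in $[r,1]$. By (6), (11) and (12), the right-hand side is $-p\,\delta_A$ plus a bounded density on $G_r\subset I_r$. Likewise, $[P,\mathsf u_{r'}]$ is $q\,\delta_A$ plus a bounded density on $I_r$. The atoms therefore cancel in

$$
\Big[P,\ \mathsf v_1+\frac pq\mathsf u_{r'}\Big]-\delta_0=h(t)\,dt,\qquad h\in L^\infty(I_r).
$$

Let $K$, with densities $(k,l)$, be the solution of (14) for this $h$, and put $K_2=K-\frac pq\mathsf u_{r'}$. Then $[P,\mathsf v_1-K_2]=\delta_0$.

If $r'=-1$, replace $\mathsf u_{-1}$ in $K_2$ by $K_1=\mathsf u_{-1}-P$. The bracket is unchanged because $[P,P]=0$. In either case $(K_1,K_2)$ is a feedback supported in $J$, and Lemma 2 applies. ∎

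**Remark 2.** Let $K^*$ be any gain with bounded densities. The same proof, with $[\mathsf u_{-1}-K^*,\mathsf v_1]$ in place of $\delta_0$, shows that laws of the form (17)–(18) reproduce the characteristic function of $U_1=K^*Y$, $U_2=0$. So every spectrum that such a unilateral law assigns can also be assigned from $J$.

The settling time in Theorem 2 cannot in general be improved, however short the unmeasured part is.

**Proposition 1.** *Suppose that $c(1)\ne0$ and $r<1$. No feedback supported in $[-1,r]$ makes all solutions vanish from a time $T'<T$ on.*

*Proof.* We first show that $T\in\operatorname{supp}[\mathsf v_{-1},\mathsf v_1]$. The transform of this measure is $-e^{-sT_2}\Phi_{21}(1,-1;s)$, to which only odd $n$ contribute in (7). The density of the term $n=1$ tends to $c(1)/(\mu(1)\rho(1))\ne0$ as $t\uparrow T$. For $n\ge3$ we have $T_1-\vartheta\ge\int_{z_1}^{z_2}\rho$, so these terms together have density $O(T-t)$. This proves the claim.

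Now take a finite-time stabilizing feedback supported in $[-1,r]$, with $P_1,P_2$ as in Lemma 2. Since $T\notin I_r$, (11) gives $T\in\operatorname{supp}[\mathsf v_{-1},P_2]$.

Write $m_{P_2}=(m_1,m_2)$. For $\psi\in C_c^\infty(-\infty,0)$, let $Y$ be the global solution with trace $\delta_{T_2}*(m_2,-m_1)^\top*\psi$. By (8), $XY=[X,P_2]*\psi$ for every gain $X$. In particular $P_1Y=\psi$ and $P_2Y=0$, so $Y$ solves the closed loop for $t\ge0$. If all these solutions vanished for $t\ge T'$, letting $\psi\to\delta_0$ would show that $[\mathsf v_{-1},P_2]$ vanishes on $(T',\infty)$. Hence $T'\ge T$. ∎

### 3.3 Case 2: condition (C) fails

Necessity cannot hold for every plant, since no feedback is needed when $b=c=0$. We first consider the couplings

$$
b=\beta\lambda\rho,\qquad c=\gamma\mu\rho,\qquad \beta,\gamma\in\mathbb R\setminus\{0\}. \tag{19}
$$

This family includes every constant-coefficient plant with $bc\ne0$.

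**Lemma 4.** *Assume (19). Let $-1\le r<1$, and let $P$ be a complex gain supported in $[-1,r]$. If $[P,\mathsf v_1]$ vanishes on a nonempty open subinterval of $G_r$, then $[P,\mathsf v_1]=0$.*

*Proof.* Put $m=[P,\mathsf v_1]$. By (5), $\widehat m(s)=PZ$, where $Z$ solves (4) with $Z(1)=(e^{-sT_1},0)^\top$. Let $\eta(w)=\int_w^1\rho$ and write $Z=e^{-s\tau_1}V(\eta)$. Then

$$
\frac{dV}{d\eta}=\begin{pmatrix}0&-\beta\\ \gamma&-s\end{pmatrix}V,\qquad V(0)=\begin{pmatrix}1\\0\end{pmatrix}.
$$

The eigenvalues of this matrix solve $\nu^2+s\nu+\beta\gamma=0$. For large $|s|$ they are single-valued holomorphic functions $\nu_1(s)=O(1/|s|)$ and $\nu_2(s)=-s-\nu_1(s)$. Diagonalization gives $\widehat m=H_1+H_2$, where $H_j(s)=H(s,\nu_j(s))$ and

$$
H(s,\nu)=\frac1{s+2\nu}\,P\left(e^{-s\tau_1+\nu\eta}\begin{pmatrix}s+\nu\\ \gamma\end{pmatrix}\right).
$$

On $[-1,r]$ we have $\tau_1\le A$ and $\tau_1+\eta=T_1+\tau_2\ge T_1+B$. For large $|s|$ it follows that

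$$
\begin{aligned}
|H_1(s)|&\le Ce^{-A\operatorname{Re}s}&&\text{if }\operatorname{Re}s\le0,\\
|H_2(s)|&\le Ce^{-(T_1+B)\operatorname{Re}s}&&\text{if }\operatorname{Re}s\ge0.
\end{aligned} \tag{20}
$$

Suppose that $m$ vanishes on $(t_0-\varepsilon,t_0+\varepsilon)\subset G_r$. Write $m=m_-+m_+$, with $m_-$ supported to the left of this interval and $m_+$ to the right. For large $|s|$, define

$$
F(s)=e^{st_0}\big(H_1-\widehat m_-\big)=e^{st_0}\big(\widehat m_+-H_2\big).
$$

Use the first expression when $\operatorname{Re}s\le0$ and the second when $\operatorname{Re}s\ge0$. By (20), $|F(s)|\le Ce^{-\varepsilon|\operatorname{Re}s|}$. So $F$ has a removable singularity at infinity, and it decays faster than every power of $1/s$ along the real axis. Thus $F=0$, that is, $H_1=\widehat m_-$ and $H_2=\widehat m_+$.

Finally, put $s(\nu)=-\nu-\beta\gamma/\nu$. The function $H(s(\nu),\nu)$ is meromorphic on the connected set $\mathbb C\setminus\{0\}$. It equals $\widehat m_-(s(\nu))$ for small $|\nu|$ and $\widehat m_+(s(\nu))$ for large $|\nu|$. By the identity theorem, $\widehat m_-=\widehat m_+$. The two measures have disjoint supports, so both are zero. ∎

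**Theorem 3.** *Assume (19). If a closed interval $J$ supports a finite-time stabilizing feedback, then (C) holds. If moreover $K_1=0$ or $K_2=0$, then $J=[-1,1]$. Both conclusions remain valid for arbitrary complex gains supported in $J$ that satisfy (10).*

*Proof.* By Lemma 2, it suffices to prove the last assertion. Let $J=[r_0,r]$ and $P=\mathsf u_{-1}-K_1$. Equation (10) gives

$$
[\mathsf u_{-1},\mathsf v_1]=\delta_0+[K_1,\mathsf v_1]+[P,K_2]. \tag{21}
$$

Suppose that $r_0>-1$ and $r<1$. By Lemma 1, the right-hand side vanishes near $T$. Apply Lemma 4 to the gain $\mathsf u_{-1}$, for which $G_{-1}=[0,T]$. It gives $[\mathsf u_{-1},\mathsf v_1]=0$, although this measure has an atom at $0$. Hence $J$ contains an endpoint of the domain.

By reflection, which preserves the family (19), we may assume that $J=[-1,r]$. If $r=1$, then (C) holds. If $r<1$, the measure

$$
[P,\mathsf v_1]=\delta_0+[P,K_2]
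$$

is supported in $\{0\}\cup I_r$, and it is nonzero because $0\notin I_r$. Lemma 4 forces $G_r\subset I_r$, which is (C) by (12).

For the second conclusion, let $J=[r_0,r]$ again and assume, by reflection, that $K_2=0$. The last term of (21) is then absent, so the first argument excludes $r_0>-1$ whatever $r$ is. Also $[P,\mathsf v_1]=\delta_0$, so Lemma 4 excludes $r<1$. ∎

The next theorem passes from the family (19) to generic plants. The idea is that a small, rapidly oscillating perturbation makes any plant behave like (19) in one band of high frequencies.

**Theorem 4.** *Fix positive $C^1$ speeds. There is a dense $G_\delta$ set of couplings $(b,c)\in C([-1,1])^2$ for which the following holds. A closed interval $J$ supports a finite-time stabilizing feedback if and only if it satisfies (C). It supports one with $K_1=0$ or $K_2=0$ if and only if $J=[-1,1]$.*

*Proof.* Sufficiency follows from Theorem 2 and (13). For necessity, note that every closed interval violating (C) lies in one with rational endpoints that also violates (C). Fix such a $J$ and an integer $n_0$. Let $\mathcal F$ be the set of couplings for which (10) holds with some gains supported in $J$ and of total variation at most $n_0$. By Lemma 2 and Baire's theorem, it suffices to show that $\mathcal F$ is closed and has empty interior.

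*Closedness.* Along a convergent sequence in $\mathcal F$, a subsequence of the gains converges weak-*. For fixed $s$, solutions of (4) with fixed values at $-1$ converge uniformly. So (5), and hence (10), passes to the limit.

*Empty interior.* Suppose that $(b,c)$ is an interior point. Let $\theta=\tau_1-\tau_2$, so that $\theta'=\rho>0$. For some $\varepsilon>0$ and all $n$, the couplings

$$
b_n=b+2\varepsilon\lambda\rho\cos(n\theta),\qquad c_n=c+2\varepsilon\mu\rho\cos(n\theta)
$$

belong to $\mathcal F$. Let $K_1^n,K_2^n$ be corresponding gains, and put $E_n=\operatorname{diag}(e^{-in\tau_1},e^{-in\tau_2})$.

The function $E_nZ$ solves (4) with data $(s+in,b_n,c_n)$ exactly when $Z$ solves (4) with data $(s,b_ne^{in\theta},c_ne^{-in\theta})$. This correspondence preserves normalized pairs. Moreover $\mathsf u_{-1}E_n=\mathsf u_{-1}$ and $\mathsf v_1E_n=\mathsf v_1$. Hence, for the second set of data, expression (5) equals $1$ for the gains

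$$
\mathsf u_{-1}-K_1^nE_n,\qquad \mathsf v_1-K_2^nE_n.
$$

By the Riemann–Lebesgue lemma, $b_ne^{in\theta}\to\varepsilon\lambda\rho$ and $c_ne^{-in\theta}\to\varepsilon\mu\rho$ weak-* in $L^\infty$. For fixed $s$ and fixed values at $-1$, the solutions $Z$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and the integral form of (4), they converge uniformly to the solutions for the limit couplings.

Along a subsequence independent of $s$, the gains $K_i^nE_n$ converge weak-* to complex gains supported in $J$. These limits satisfy (10) for the plant (19) with $\beta=\gamma=\varepsilon$, which contradicts Theorem 3.

For one actuator, repeat the argument for proper subintervals with rational endpoints, adding the requirement $K_1=0$ or $K_2=0$ to the definition of $\mathcal F$. ∎

## 4 Examples

**Constant coefficients.** Let $bc\ne0$. By Theorems 2 and 3, a closed interval $J$ supports a finite-time stabilizing feedback if and only if it contains $-1$ or $1$ and

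$$
\frac{|J|}{2}\ge\frac{\max\{\lambda,\mu\}}{\lambda+\mu}.
$$

The measured fraction must be at least $1/2$ for equal speeds, and at least $2/3$ when one speed is twice the other. It does not depend on the strength of the coupling.

**The three regimes of [1].** Put $d(w)=1/\lambda(w)-1/\mu(-w)$. For $J=[-1,0]$, condition (C) reads

$$
\int_0^1d(w)\,dw\le0\le\int_{-1}^0d(w)\,dw.
$$

For $J=[0,1]$, both inequalities are reversed. If $\lambda(w)\equiv\mu(-w)$, either half therefore suffices for all couplings, and for generic couplings neither half can be shortened. If $\lambda(w)>\mu(-w)$ everywhere, or $\lambda(w)<\mu(-w)$ everywhere, neither half suffices for generic couplings. So the mirror-symmetric regime is the only one of the three in which half of the domain is always enough.

**The plant simulated in [1].** Here $\lambda=3+w^2$, $\mu=2+w^4$, $b=3e^{3w}$ and $c=1+w$. We have $T_1=\pi/(3\sqrt3)\approx0.605$ and $T_2\approx0.921$. For $J=[-1,r]$, equality in (C) occurs at $r\approx0.190$. The laws (17)–(18) with $r=0.2$ therefore stabilize this plant while leaving 40% of the domain unmeasured. Since $c(1)\ne0$, Proposition 1 shows that their settling time $T\approx1.525$ is optimal for this interval.

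## 5 Conclusion

A second actuator can replace the measurement on an end segment whose round-trip time is at most the shorter transport time. The feedback remains static and has the settling time $T_1+T_2$ of the unilateral full-state law of [5]. The bound on the segment is exact for constant coefficients with $bc\ne0$, and for generic continuous couplings with any speeds.

Two questions are left open. The construction uses up to three point values, and we do not know whether integral terms alone reach the same threshold. We have also treated only intervals, and a disconnected measurement set might be smaller.
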